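\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tensor Completion for the Independence Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kubjas and Rosen determined which partial matrices extend to the joint distribution of two independent random variables. We extend their theorem to any number of variables and every pattern of observed entries. For positive data the constraints are binomial equations and one condition on an algebraic function $\sigma$. We also determine the set of completions up to homeomorphism, for every log-linear model and all nonnegative data. We compute the degree of the boundary hypersurface, solving a problem of Kahle, Kubjas, Kummer and Rosen. Finally, we show that $\sigma$ is expressible by radicals for all patterns only for matrices and for the formats $2\times2\times2$ and $2\times2\times3$.

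\noindent{\bf Key words:} tensor completion; independence model; log-linear model; entropy; discriminant; algebraic boundary.

\noindent{\bf AMS subject classifications:} 15A83; 14P10; 14M25; 62R01.
\end{abstract}

\section{Introduction}

Let $d\ge2$, write $[n]=\{0,\dots,n-1\}$, and let $I=[n_1]\times\dots\times[n_d]$. A \emph{pattern} is a nonempty set $S\subseteq I$, and a \emph{partial tensor} is a point $x\in\R^S$. A \emph{completion} of $x$ is a nonnegative rank-one tensor which agrees with $x$ on $S$ and whose entries sum to one. Such tensors are the joint distributions of $d$ independent random variables, so data without a completion rule out independence. We solve the following two problems.

\begin{problem}\label{prob:image}
For every format and pattern, describe the completable partial tensors by equations and inequalities.
\end{problem}

\begin{problem}\label{prob:fiber}
For every partial tensor, describe its set of completions.
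\end{problem}

\begin{example}\label{ex:intro}
In format $2\times3\times3$, let $S=\{002,011,020,101,110\}$ and $x=\frac1{125}(6,12,6,8,8)$. One completion is
\[
(\tfrac35,\tfrac25)\otimes(\tfrac25,\tfrac25,\tfrac15)\otimes(\tfrac25,\tfrac25,\tfrac15).
\]
Its factors are the marginals of a table supported on $S$, namely the uniform one. We will see that this makes the completion unique, and that $tx$ has no completion for $t>1$ and exactly two for $0<t<1$. For this pattern the completable region is bounded by a hypersurface of degree $20$, and it cannot be defined by a single list of polynomial inequalities.
\end{example}

Kubjas and Rosen \cite{KR} treated both problems for $d=2$. Their main theorem describes the positive completable matrices by binomial equations and the inequality $\sum_l\sqrt{b_l}\le1$, which becomes an equation when the data determine the whole matrix. Here $b_l$ is the sum of the $l$-th block determined by the data. They also treated diagonal tensors and small $2\times2\times2$ patterns, and observed that their reduction to the diagonal case does not seem to extend to tensors.

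Kahle, Kubjas, Kummer and Rosen \cite{KKKR} found polynomial inequalities for diagonal tensors. When the number of observed entries equals the dimension of the model, they showed that the algebraic boundary consists of coordinate hyperplanes and one irreducible hypersurface, and they asked for its degree \cite[Problem 3.15]{KKKR}. Cai, Olesen Recke and Yahl \cite{CRY} studied log-linear models under the same assumption. They described the boundary and proved that positive completable data have one or two completions. They left open the description of the completions when fewer entries are observed. Both papers also characterize completability when the entries need not sum to one. In a different direction, Lavi \cite{Lavi} found the least sum of absolute entries of a matrix of bounded rank with given diagonal.

Our solutions of Problems \ref{prob:image} and \ref{prob:fiber} need no assumption on the pattern. The convexity tools we use are classical: Birch's theorem \cite{Birch}, the moment map \cite[Section 4.2]{Fulton}, which also appears in \cite{CRY}, and the duality between geometric programming and entropy maximization \cite{DPZ}. We prove the forms we need.

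\textbf{Outline.} Section \ref{sec:comp} solves Problem \ref{prob:image}. The main result is Theorem \ref{thm:main}, and Theorem \ref{thm:zeros} extends it to data with zeros. Section \ref{sec:fiber} solves both problems for all log-linear models, which answers the question of \cite{CRY}. Section \ref{sec:alg} studies the inequality algebraically. Theorem \ref{thm:degree} solves the degree problem of \cite{KKKR}, and Theorem \ref{thm:radicals} lists the formats in which a formula by radicals, such as $\sum_l\sqrt{b_l}$, always exists.

\section{Completability: Equations and Inequalities}\label{sec:comp}

We first single out one factorization of a positive partial tensor. It decides completability, and the case with zeros reduces to it.

\subsection{Balanced Factorizations}

Let $V=\{(j,k):1\le j\le d,\ k\in[n_j]\}$ be the set of slices. For $i\in I$, let $a_i\in\{0,1\}^V$ indicate the $d$ slices containing $i$. A vector $\theta=(\theta_1,\dots,\theta_d)\in\R^V$ gives the tensor $\theta_1\otimes\dots\otimes\theta_d$ with entries $\theta^{a_i}$. We call $\theta$ a \emph{factorization} of $x$ if $\theta^{a_e}=x_e$ for all $e\in S$. The \emph{mass} of a tensor is the sum of its entries.

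Taking logarithms shows that a positive $x$ has a nonnegative factorization if and only if
\begin{equation}\label{eq:binom}
\prod_{e\in S}x_e^{u_e}=1\qquad\text{for all $u\in\Z^S$ with }\sum_e u_ea_e=0.
\end{equation}
It suffices to check a basis of these $u$. Let $X_S$ be the set of positive solutions, and let
\[
L=L(S)=\operatorname{span}_{\R}\{a_e:e\in S\}.
\]
Then $X_S$ is a manifold of dimension $\dim L$, and $\dim L\le\dim L(I)=1+\sum_j(n_j-1)$. If $\theta=\sum_eq_ea_e\in L$, then $\theta_j$ is the $j$-th marginal of the table $q\in\R^S$. Hence all the $\theta_j$ have the same sum $\sum_eq_e$, which we denote by $|\theta|$. Let $L_+$ be the set of $\theta\in L$ that are positive on every slice meeting $S$. The other coordinates of $\theta\in L$ are zero.

\begin{definition}
A factorization is \emph{balanced} if it lies in $L_+$.
\end{definition}

\begin{lemma}\label{lem:balanced}
The map $\theta\mapsto(\theta^{a_e})_{e\in S}$ is a diffeomorphism $L_+\to X_S$. In particular, every $x\in X_S$ has exactly one balanced factorization.
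\end{lemma}

\begin{proof}
Delete the slices that miss $S$. The logarithms of the positive factorizations of $x$ form a translate of $L^\perp$. Since $L$ contains the positive vector $\sum_ea_e$, every nonzero vector of $L^\perp$ has a positive coordinate. So the strictly convex function $\sum_v\exp(y_v)$ tends to infinity at infinity on this translate, and it has exactly one critical point there. A point $y$ is critical exactly when $\exp(y)\in L$. This proves bijectivity.

If $\eta\in L$ lies in the kernel of the differential at $\theta$, then $(\eta_v/\theta_v)_v\in L^\perp$. Hence $\sum_v\eta_v^2/\theta_v=0$ and $\eta=0$.
\end{proof}

For $x\in X_S$ with balanced factorization $\theta$, we define
\[
\sigma(x)=|\theta|.
\]

\subsection{General Partial Tensors}

Let $Q$ be the polyhedron of tables $q\in\R^S$ with sum one whose marginals $\pi_1(q),\dots,\pi_d(q)$ are nonnegative. The entries of $q$ itself may be negative. Write $H(\pi)=-\sum_k\pi_k\log\pi_k$ for the entropy.

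\begin{theorem}\label{thm:main}
Let $S\subseteq I$ be any pattern and let $x\in\R^S_{>0}$.
\begin{enumerate}
\item If $\dim L=1+\sum_j(n_j-1)$, then $x$ is completable if and only if it satisfies \eqref{eq:binom} and $\sigma(x)=1$.
\item Otherwise, $x$ is completable if and only if it satisfies \eqref{eq:binom} and $\sigma(x)\le1$. The positive completable region is the homeomorphic image of the convex set $\{\theta\in L_+:|\theta|\le1\}$ under the monomial map.
\end{enumerate}
For $x\in X_S$, the number $\sigma(x)^d$ is the least mass of a nonnegative rank-one tensor extending $x$, and
\begin{equation}\label{eq:entropy}
d\log\sigma(x)=\max_{q\in Q}\Big(\sum_{e\in S}q_e\log x_e+\sum_{j=1}^dH(\pi_j(q))\Big).
\end{equation}
\end{theorem}

\begin{proof}
The equations \eqref{eq:binom} are necessary, so let $x\in X_S$, with balanced factorization $\theta$. Let $\eta$ be any nonnegative factorization, let $q\in Q$, and put $\pi=\sum_eq_ea_e$. By Jensen's inequality,
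\[
\sum_eq_e\log x_e+\sum_jH(\pi_j)=\sum_j\sum_{k:\,\pi_{jk}>0}\pi_{jk}\log\frac{\eta_{jk}}{\pi_{jk}}\le\sum_j\log\sum_k\eta_{jk}.
\]
The right side is the logarithm of the mass of $\eta_1\otimes\dots\otimes\eta_d$. Since $\theta\in L_+$, some $q\in Q$ has $\pi=\theta/\sigma(x)$. For this $q$ and $\eta=\theta$, both sides equal $d\log\sigma(x)$. This proves the last assertion and the necessity of $\sigma(x)\le1$.

In case 1, every $a_i$ lies in $L$. So $x$ has only one nonnegative rank-one extension, and its mass is $\sigma(x)^d$.

In case 2, it suffices to deform $\theta$ continuously through nonnegative factorizations of unbounded mass. If a slice $v$ misses $S$, we increase $\theta_v$. Otherwise we choose $\nu\in L^\perp$ and $i\in I$ with $\ip{a_i}{\nu}>0$, and use $(\theta_v\exp(t\nu_v))_v$ for $t\ge0$. The homeomorphism comes from Lemma \ref{lem:balanced}.
\end{proof}

\begin{example}
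Let $d=2$ and view $S$ as a bipartite graph. On the $l$-th connected component, the row coordinates and the column coordinates of $\theta\in L_+$ have the same sum $s_l$. The corresponding block has sum $b_l=s_l^2$. Thus $\sigma=\sum_l\sqrt{b_l}$, and we recover the main theorem of \cite{KR}. For a diagonal pattern of order $d$, we get $\theta_{jk}=x_{k\dots k}^{1/d}$ and $\sigma=\sum_kx_{k\dots k}^{1/d}$, which is their result on diagonal tensors.
\end{example}

\subsection{Partial Tensors with Zeros}

For $x\ge0$, let $S_+$ and $Z$ be the sets of positions of the positive and zero entries. If $S_+$ is empty, then $x$ is completable exactly when $S\ne I$. Otherwise let $B=J_1\times\dots\times J_d$ be the smallest product set containing $S_+$, and let $x_+$ be the restriction of $x$ to $S_+$.

\begin{theorem}\label{thm:zeros}
A nonzero $x\in\R^S_{\ge0}$ is completable if and only if $x_+\in X_{S_+}$, $B\cap Z=\varnothing$, and one of the following holds:
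\begin{enumerate}
\item $\sigma(x_+)=1$;
\item $\sigma(x_+)<1$ and $\dim L(S_+)<1+\sum_j(|J_j|-1)$;
\item $\sigma(x_+)<1$, and one element can be added to one of the $J_j$ so that the enlarged product still misses $Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
In cases 1 and 2, Theorem \ref{thm:main} in the format $B$ gives a completion supported on $B$. In case 3, start from the balanced factorization and increase the new coordinate until the mass is one.

Conversely, the support of a completion is a product set $B'\supseteq B$ missing $Z$. Theorem \ref{thm:main} gives $x_+\in X_{S_+}$ and $\sigma(x_+)\le1$. If cases 1 and 2 fail, then the entries in $B$ sum to $\sigma(x_+)^d<1$. Hence $B'\neq B$, and case 3 holds.
\end{proof}

\section{The Set of Completions}\label{sec:fiber}

In this section $I$ is any finite set, and the $a_i$ are any integer vectors in an affine hyperplane missing the origin. Let $\mathcal X\subseteq\R^I_{\ge0}$ be the closure of the set of points $(\exp\ip{a_i}{y})_{i\in I}$. The points of mass one in $\mathcal X$ form a \emph{log-linear model}, and completions are now taken in this model. The vectors of Section \ref{sec:comp} give the independence model.

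We use the standard orbit decomposition (see \cite[Chapter 5]{GKZ} and \cite{GMS}): a point $p$ lies in $\mathcal X$ if and only if there are a face $G$ of $\operatorname{cone}(a_i:i\in I)$ and a vector $y$ such that $p_i=\exp\ip{a_i}{y}$ for $a_i\in G$ and $p_i=0$ otherwise.

Let $x\in\R^S_{\ge0}$. If $x$ is completable, then $x_+$ satisfies \eqref{eq:binom} for the pattern $S_+$, so we assume this. Let $w_i$ be the image of $a_i$ in $L(I)/L(S_+)$, and put
\[
C=\operatorname{cone}(w_i:i\in I),\qquad Y=\{p\in\mathcal X:p_e=x_e\text{ for }e\in S_+\},\qquad m(p)=\sum_ip_iw_i.
\]

\begin{lemma}\label{lem:rays}
The map $m:Y\to C$ is a bijection. Let $p(\cdot)$ be its inverse, and let $\mu$ be the mass of $p(0)$.
\begin{enumerate}
\item If $w$ is in the relative interior of a face $\Phi$ of $C$, then $p(w)$ has support $\{i:w_i\in\Phi\}$.
\item If $w\in C$ is nonzero, then the mass of $p(tw)$ increases strictly and continuously from $\mu$ to $\infty$ as $t$ runs over $[0,\infty)$.
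\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:binom} there is a positive point $c\in Y$. A linear functional that is nonnegative on all $a_i$ and zero on $L(S_+)$ is the same as a functional that is nonnegative on $C$. So the faces $G$ containing all $a_e$, $e\in S_+$, correspond to the faces $\Phi$ of $C$, with the same index sets. Hence $Y$ is the disjoint union of the sets
\[
Y_\Phi=\{p:\ p_i=c_i\exp\ip{w_i}{y}\text{ for }w_i\in\Phi,\ \ p_i=0\text{ otherwise}\},
\]
where $y$ ranges over the dual space of $\operatorname{span}\Phi$.

The relative interior of $\Phi$ consists of the vectors $w=\sum_{w_i\in\Phi}\lambda_iw_i$ with all $\lambda_i>0$. It therefore contains $m(Y_\Phi)$. Given such a $w$, the function
\[
\sum_{w_i\in\Phi}\big(c_i\exp\ip{w_i}{y}-\lambda_i\ip{w_i}{y}\big)
\]
is strictly convex and tends to infinity at infinity. Its unique critical point gives the unique $p\in Y_\Phi$ with $m(p)=w$. This proves bijectivity and part 1.

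The Hessian $W=\sum_ip_iw_iw_i^T$ is positive definite on the dual of $\operatorname{span}\Phi$. So the parameter $y(t)$ of $p(tw)$ is smooth for $t>0$, and $Wy'=w$. The derivative of the mass is
\[
\sum_ip_i\ip{w_i}{y'}=t\ip{w}{W^{-1}w}>0.
\]
The mass is unbounded because $m(p(tw))=tw$. As $t\to0$, the points $p(tw)$ stay bounded. Every limit point lies in the closed set $Y$ and has $m=0$, so it equals $p(0)$.
\end{proof}

Thus $\mu$ is the least mass on $Y$. It is zero if $S_+$ is empty. Otherwise it equals $\sigma(x_+)^d$ for the independence model, and in general
\[
\log\mu=\max\Big(\sum_{e\in S_+}q_e\log x_e+H(r)\Big),
\]
over all probability vectors $r\in\R^I$ and $q\in\R^{S_+}$ with $\sum_ir_ia_i=\sum_eq_ea_e$. Indeed, such an $r$ has $\sum_ir_iw_i=0$, so its support lies in that of $p=p(0)$. On that support $\log p_i$ is linear in $a_i$. The objective therefore equals $\sum_ir_i\log(p_i/r_i)\le\log\mu$, with equality for $r=p/\mu$.

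Call a face of $C$ \emph{admissible} if it contains no $w_i$ with $i\in Z$. Fix a Euclidean norm, and let $\Sigma$ be the set of unit vectors lying in admissible faces.

\begin{theorem}\label{thm:fiber}
Consider any log-linear model, any pattern, and any $x\ge0$ such that $x_+$ satisfies \eqref{eq:binom}.
\begin{enumerate}
\item If $\mu>1$, there is no completion.
\item If $\mu=1$, there is exactly one completion when some face is admissible, and none otherwise.
\item If $\mu<1$, then $p\mapsto m(p)/\|m(p)\|$ is a homeomorphism from the set of completions onto $\Sigma$. In particular, $x$ is completable exactly when some nonzero face is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
Faces of admissible faces are admissible. So by part 1 of Lemma \ref{lem:rays}, the completions are the points $p(w)$ of mass one with $w$ in an admissible face. Part 2 of the lemma gives the first two cases. If $\mu<1$, it shows that every ray of $C$ contains exactly one $w$ for which $p(w)$ has mass one, and that $w\ne0$. The map is therefore a continuous bijection from a compact set onto $\Sigma$.
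\end{proof}

\begin{corollary}
Let $x$ be positive, $\mu<1$ and $k=\dim L(I)-\dim L(S)\ge1$. If no proper face of $\operatorname{conv}(a_i:i\in I)$ contains all $a_e$, $e\in S$, then the set of completions is homeomorphic to a sphere of dimension $k-1$. Otherwise it is homeomorphic to a closed ball of dimension $k-1$. For the independence model, the sphere occurs exactly when $S$ meets every slice.
\end{corollary}

\begin{proof}
All faces are admissible. In the first case $C$ has no proper face, so $C=\R^k$. In the second, $C$ is the product of a linear space and a nonzero pointed cone. Then $\Sigma$ is the join of a possibly empty sphere with a nonempty polytope, which is a ball. For the independence model, each facet consists of the $a_i$ outside one slice.
\end{proof}

The case $k=1$ recovers the one or two completions of \cite{CRY}. For $d=2$ the sphere appears in \cite{KR}. With zeros, the topology is arbitrary.

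\begin{example}
Let $\Gamma$ be a simplicial complex on $d$ vertices. In format $2\times\dots\times2$, observe $x_{0\dots0}=1/2$, and observe zeros at the indicator vectors of the nonfaces of $\Gamma$. We may take $w_i=i\in\R^d$. Then $C$ is the orthant and $\mu=1/2$, so the set of completions is homeomorphic to $\Gamma$.
\end{example}

\section{Semialgebraic Description}\label{sec:alg}

We return to positive data and the independence model, and write $\mu=\sigma^d$. Deleting slices that miss $S$ does not change $\sigma$, so in Sections \ref{sub:algdeg} and \ref{sub:degree} we assume that $S$ meets every slice.

\subsection{The Algebraic Degree}\label{sub:algdeg}

Let $\C(L)$ be the field of rational functions on $L_\C=L\otimes\C$. Let $K$ be the subfield generated by the $x_e=\theta^{a_e}$, and regard $\sigma=|\theta|$ as an element of $\C(L)$. Let $\iota$ be the index in $L\cap\Z^V$ of the lattice generated by the $a_e$. Write a basis of $L^\perp\cap\Z^V$ as the rows of a matrix with columns $\beta_v\in\Z^r$. Let $\operatorname{vol}(S)$ be $r!$ times the volume of $\operatorname{conv}(\beta_v:v\in V)$.

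The next proposition applies two known ideas: the logarithmic Gauss map in Kapranov's Horn uniformization \cite{Kap}, and volume formulas for the degree of entropy maximization, as in \cite{STVR}.

\begin{proposition}\label{prop:field}
The field $K(\mu)$ is generated by $\mu$ and the coordinates of $\theta/\sigma$, and
\[
[K(\mu):K]=\iota\operatorname{vol}(S)/d.
\]
The Zariski closure of $\{x\in X_S:\sigma(x)=1\}$ is irreducible, and the monomial map from the affine space $\{\theta\in L_\C:|\theta|=1\}$ to it is birational.
\end{proposition}

\begin{proof}
Let $S_0\subseteq S$ index a basis of $L$, and write $\theta=\sum_{e\in S_0}q_ea_e$. By Lemma \ref{lem:balanced}, the $x_e$ with $e\in S_0$ form a transcendence basis of $\C(L)$. We have
\[
\sum_{e\in S_0}q_e\frac{\mathrm dx_e}{x_e}=\sum_v\theta_v\frac{\mathrm d\theta_v}{\theta_v}=d\cdot\mathrm d\sigma,
\qquad\text{so}\qquad
\frac{q_e}\sigma=\frac{x_e}\mu\frac{\partial\mu}{\partial x_e}.
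\]
The derivations $\partial/\partial x_e$ preserve every algebraic extension of $\C(x_e:e\in S_0)$. Hence $K(\mu)$ contains $\theta/\sigma$. Since $x_e=\mu\cdot(\theta/\sigma)^{a_e}$, we get $K(\mu)=\C(\theta/\sigma)(\sigma^d)$, which has index $d$ in $\C(L)=\C(\theta/\sigma)(\sigma)$. The fields $\C(x/\mu)\subseteq\C(\theta/\sigma)$ become equal after adjoining $\mu$, which is transcendental over both. So they are equal, and this proves the last assertion.

The degree $[\C(L):K]$ counts the factorizations in $L_\C$ of a generic $x$. The complex factorizations of $x$ form $\iota$ cosets $\{(c_vz^{\beta_v})_v:z\in(\C^*)^r\}$ of a torus. A point of such a coset lies in $L_\C$ exactly when $z$ is a critical point of
\[
g(z)=\sum_vc_vz^{\beta_v}.
\]
The $\beta_v$ span $\R^r$ and satisfy a positive linear relation, so $0$ is interior to the Newton polytope of $g$. Kouchnirenko's theorem \cite{Kou} says that such a Laurent polynomial with generic coefficients has $\operatorname{vol}(S)$ critical points in $(\C^*)^r$, counted with multiplicity. They are simple by generic smoothness, because the pairs $(c,z)$ with $z$ critical form the smooth variety $(L_\C\cap(\C^*)^V)\times(\C^*)^r$. The exceptional $c$ form a union of cosets that is not Zariski dense, so the cosets of a generic $x$ avoid it. Hence $[\C(L):K]=\iota\operatorname{vol}(S)$.
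\end{proof}

\subsection{The Degree of the Boundary}\label{sub:degree}

Call $S$ \emph{square} if all $n_j\ge2$, $S$ meets every slice, $|S|=\sum_j(n_j-1)$, and the $a_e$ are linearly independent. By Theorem \ref{thm:main}, the last condition says that the completable region has nonempty interior. These are the hypotheses of \cite[Section 3]{KKKR}.

Let $S$ be square. The function $\mu$ is homogeneous of degree one, so there is an irreducible homogeneous polynomial $F(x,t)$ with $F(x,\mu(x))=0$. The polynomial $F(x,1)$ defines the component of the algebraic boundary that is not a coordinate hyperplane. Problem 3.15 of \cite{KKKR} asks for its degree, which is $\deg F$. The answer uses the following data.

\begin{itemize}
\item Choose $\nu\in L^\perp\cap\Z^V$ such that the integers $s(i)=\ip{a_i}{\nu}$, $i\in I$, have greatest common divisor one. The function $s$ is unique up to sign. Let $\ell^+$ be its maximum, $-\ell^-$ its minimum, and $\ell=\ell^++\ell^-$. We have $\ell^\pm>0$: otherwise $s$ would be extremal on $S$, and then every $\nu_j$ would be constant because $S$ meets every slice.
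\item Choose $\lambda^e\in\mathbb Q^V$, $e\in S$, with $\ip{a_{e'}}{\lambda^e}=\delta_{ee'}$ for $e'\in S$ and $\sum_e\lambda^e=(1/d,\dots,1/d)$. Let $h_e:[-\ell^-,\ell^+]\to\R$ be the lower convex envelope of the points $(s(i),\ip{a_i}{\lambda^e})$, $i\in I$.
\item Let $M_j^+$ and $M_j^-$ be the sets of $k$ at which $\nu_{jk}$ is largest and smallest. Let $\gamma_j^\pm$ be the distance from this extreme value to the nearest other value of $\nu_j$, with $\gamma_j^\pm=\ell^\pm$ if $\nu_j$ is constant. Put $\varepsilon_j^\pm=\frac1d-\sum_e\min_{k\in M_j^\pm}\lambda^e_{jk}$. This is zero when $|M_j^\pm|=1$.
\end{itemize}

\begin{theorem}\label{thm:degree}
For every square pattern, $\deg_tF=\iota\ell$ and
\[
\deg F=\iota\Bigg(2\sum_{m=1-\ell^-}^{\ell^+-1}\Big(1-\sum_{e\in S}h_e(m)\Big)-\sum_{j=1}^d\sum_\pm(\gamma_j^\pm-1)\,\varepsilon_j^\pm\Bigg).
\]
\end{theorem}

We identify $F$ with a factor of a univariate discriminant and compute its valuations. This follows the approach to Newton polytopes of discriminants in \cite{GKZ,DFS}, and it uses a classical lemma.

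\begin{lemma}\label{lem:newton}
Let $P$ be a polynomial of degree $\ell$ with $P(0)\ne0$ over a valued field, with Newton polygon $h:[0,\ell]\to\R$. If the nonzero roots of every edge polynomial over the residue field are simple, then the discriminant of $P$ has valuation $2\sum_{k=1}^{\ell-1}h(k)$.
\end{lemma}

\begin{proof}
Let the roots have valuations $r_1\ge\dots\ge r_\ell$, so that $h(k)=h(\ell)+\sum_{j>k}r_j$. By hypothesis, the difference of the $i$-th and $j$-th roots has valuation $r_j$ for $i<j$. The discriminant thus has valuation $(2\ell-2)h(\ell)+2\sum_j(j-1)r_j$, which is the stated sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
\textbf{Reduction to one variable.} For $c\in(\C^*)^V$ put
\[
f_j(z)=\sum_kc_{jk}z^{\nu_{jk}},\qquad f=f_1\cdots f_d=\sum_{i\in I}c^{a_i}z^{s(i)}.
\]
Since the $s(i)$ are coprime, the coset of factorizations through $c$ is parametrized bijectively by
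\begin{equation}\label{eq:action}
\theta_{jk}=\tau_jc_{jk}z^{\nu_{jk}},\qquad\tau_1\cdots\tau_d=1,\quad z\in\C^*.
\end{equation}
Such a $\theta$ lies in $L_\C$ exactly when the numbers $\tau_jf_j(z)$ are all equal and $\sum_j\tau_jf_j'(z)=0$. So the solutions with $|\theta|\ne0$ correspond $d$-to-one to the critical points of $f$ with $f(z)\ne0$, and $|\theta|^d=f(z)$. As $F((\theta^{a_e})_e,|\theta|^d)$ vanishes on $L_\C$, we conclude:
\begin{equation}\label{eq:crit}
\text{every nonzero critical value of $f$ is a root of $F((c^{a_e})_e,t)$.}
\end{equation}

For generic $c$, the roots of $f$ are simple, so its $\ell$ critical points $z_1,\dots,z_\ell$ have nonzero values. They are simple, because the critical points of $g$ are simple and eliminating $\tau$ turns $g$ into $d\cdot f^{1/d}$. A generic $x$ has no factorization in $L_\C$ with $|\theta|=0$, for dimension reasons. Hence $[\C(L):K]=\iota d\ell$ and $\deg_tF=\iota\ell$.

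\textbf{The discriminant and its content.} Let $\alpha_j^\pm=\sum_{k\in M_j^\pm}c_{jk}$ and $\alpha^\pm=\prod_j\alpha_j^\pm$. Let $D(c,t)$ be the discriminant of the polynomial $P=z^{\ell^-}(f-t)$, which has degree $\ell$ in $z$. The resultant of $P$ and $zP'-\ell^-P=z^{\ell^-+1}f'$ is $\pm\alpha^+\alpha^-D$. Evaluating it at the roots $z_i$ gives
\[
D=\text{const}\cdot(\alpha^+)^{\ell^+-1}(\alpha^-)^{\ell^--1}\prod_{i=1}^\ell(t-f(z_i)).
\]
Thus the only primes of $\C[c^{\pm1}]$ that can divide $D$ are those linear forms $\alpha_j^\pm$ that are not monomials. We find their multiplicities from the Newton polygon of $f-t$.

Suppose $\nu_j$ is not constant. Some $e\in S$ has $e_j\notin M_j^+$, so $0=s(e)\le\ell^+-\gamma_j^+$. For the $\alpha_j^+$-adic valuation, the polygon therefore has vertices $(-\ell^-,0)$, $(\ell^+-\gamma_j^+,0)$ and $(\ell^+,1)$. The first edge polynomial is a nonconstant Laurent polynomial minus the indeterminate $t$. The second is a binomial. Lemma \ref{lem:newton} applies and gives multiplicity $\gamma_j^+-1$. Likewise $\alpha_j^-$ has multiplicity $\gamma_j^--1$.

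If $\nu_j$ is constant, then $\alpha_j^+=\alpha_j^-$. The vertices are $(-\ell^-,1)$, $(0,0)$ and $(\ell^+,1)$, both edge polynomials are binomials, and the multiplicity is $(\ell^+-1)+(\ell^--1)$. In all cases,
\[
\widetilde D=D\Big/\prod_{j,\pm}(\alpha_j^\pm)^{\gamma_j^\pm-1}
\]
is a primitive polynomial in $t$ over $\C[c^{\pm1}]$.

\textbf{Passing to the observed entries.} Let $R$ be a common denominator of the $\lambda^e$. Substitute $c_v=\prod_e\xi_e^{R\lambda_v^e}$, which is a factorization of $x=(\xi_e^R)_e$. Combining this substitution with the rescalings \eqref{eq:action} gives a finite surjective homomorphism of tori onto $(\C^*)^V$. The rescalings multiply $\widetilde D$ by monomials. So the coefficients of $\widetilde D$ still have no common zero in codimension one, and $\widetilde D$ is primitive over $\C[\xi^{\pm1}]$.

Multiply the $N=R^{|S|}$ conjugates of $\widetilde D$ obtained by scaling the $\xi_e$ by $R$-th roots of unity. By Gauss's lemma, the product is a primitive polynomial over $\C[x^{\pm1}]$. It has degree $N\ell$ in $t$, and by \eqref{eq:crit} all its roots are roots of $F$. Hence it is a constant times a monomial in $x$ times $F^{N/\iota}$.

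Give $t$ and each $x_e$ degree one. For homogeneous $U\in\C[\xi^{\pm1},t]$ put $\rho(U)=\deg U-\sum_e\operatorname{ord}_{x_e}U$. This is additive on products, vanishes on monomials in $\xi$, and is the same for all conjugates. Also $\rho(F)=\deg F$ and $\rho(\alpha_j^\pm)=\varepsilon_j^\pm$. Therefore
\[
\deg F=\iota\Big(\rho(D)-\sum_{j,\pm}(\gamma_j^\pm-1)\varepsilon_j^\pm\Big).
\]

\textbf{Computing $\rho(D)$.} The coefficients of $f-t$ have degree one, so $\deg D=2(\ell-1)$. The coefficients of $f$ are sums of the monomials $\prod_ex_e^{\ip{a_i}{\lambda^e}}$, without cancellation. So the $x_e$-adic Newton polygon of $f$ is $h_e$. Any $e'\in S\setminus\{e\}$ contributes the point $(0,0)$, so $f-t$ has the same polygon.

An edge polynomial of $f$ is a product of subsums of the $f_j$, with $\xi_e$ set to one. For generic $c$, such a product has simple nonzero roots. This property is unchanged by the rescalings \eqref{eq:action}, so it holds for generic $\xi$. It persists at $\xi_e=1$, since on an edge $\xi_e$ only rescales $z$ and the product. Subtracting $t$ affects only an edge through $(0,0)$, and there the roots are simple because $t$ is an indeterminate. Lemma \ref{lem:newton} gives $\operatorname{ord}_{x_e}D=2\sum_mh_e(m)$, summed over $-\ell^-<m<\ell^+$. This proves the formula.
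\end{proof}

\begin{example}
In format $2\times\dots\times2$, let $S$ consist of the $d$ unit vectors. Then $\iota=1$ and $s(i)=\sum_ji_j-1$. For the $j$-th unit vector $e$ we may take $\ip{a_i}{\lambda^e}=i_j-s(i)/d$, which gives $h_e(m)=-m/d$ for $m\le d-2$. So $\deg F=2\sum_{m=0}^{d-2}(1+m)=d(d-1)$. For $d=2$ this is the conic of \cite{KR}.
\end{example}

\begin{example}
The pattern of Example \ref{ex:intro} is square, with $s(i)=i_1+i_2+i_3-2$, $\ell=5$ and $\iota=1$. Call its entries $x_1,\dots,x_5$ in the order listed. The rank-one extension with first factor $(1,z)$ has mass
\begin{equation}\label{eq:233}
f(z)=(1+z)\Big(1+\frac{x_2}{x_4}z+\frac{x_2x_3}{x_4x_5}z^2\Big)\Big(\frac{x_4x_5}{x_2z^2}+\frac{x_4}z+x_1\Big).
\end{equation}
The sums $\sum_{m=-1}^2h_e(m)$, read from this expression, are $0,-1,0,-\frac52,-\frac52$. Hence $\deg F=2(4+6)=20$.
\end{example}

\subsection{Radicals and Polynomial Inequalities}

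For matrices, $\sigma$ is a sum of square roots. For diagonal tensors, the completable region is defined by one list of polynomial inequalities \cite[Section 4]{KKKR}. We show that Theorem \ref{thm:main} cannot be put in either form in general. We say that $\sigma$ is \emph{expressible by radicals} if it lies in a field obtained from $K$ by successively adjoining roots.

\begin{theorem}\label{thm:radicals}
Let $2\le n_1\le\dots\le n_d$. Then $\sigma$ is expressible by radicals for every pattern if and only if $d=2$ or the format is $2\times2\times2$ or $2\times2\times3$.
\end{theorem}

\begin{proof}
Both directions use the function
\begin{equation}\label{eq:224}
(1+y)(1+z)\Big(u_1+\frac{u_2}y+\frac{u_3}z+\frac{u_4}{yz}\Big).
\end{equation}
Its positive critical points satisfy $z(u_1y^2-u_2)=u_4-u_3y^2$ and $z^2(u_1y+u_2)=u_3y+u_4$. Hence $y$ is a root of
\[
\Psi(y)=(u_4-u_3y^2)^2(u_1y+u_2)-(u_3y+u_4)(u_1y^2-u_2)^2.
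\]

\textbf{Formats with radicals.} Matrices are covered by \cite{KR}, so it suffices to consider a pattern in format $2\times2\times3$. We may assume that it uses both states of each of the first two variables, since otherwise it is a matrix pattern. Write an extension as $(1,y)\otimes(1,z)\otimes w$. For each state $k$ of the third variable that occurs in $S$, use one observed entry to solve for $w_k$. Set the other $w_k$ to zero. The mass then has the form \eqref{eq:224}, where the $u_i$ lie in $K$ and at least one of them is zero. Each remaining observation prescribes one of $y$, $z$, $yz$, $y/z$ as an element of $K$.

If two of these four quantities are prescribed, then square roots give $y$ and $z$. If exactly one is, the mass is a nonconstant Laurent polynomial in one variable whose exponents span an interval of length at most four. Its minimizer satisfies an equation of degree at most four. If none is, relabel the states so that $u_2=0$. Then $u_1u_4\neq0$, because all states of the first two variables occur. Now $\Psi/y$ is a nonzero polynomial of degree at most four, and $z^2\in K(y)$. In each case the minimum $\mu$, and hence $\sigma$, is expressible by radicals.

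\textbf{Formats without radicals.} Every other format contains $2\times3\times3$, $2\times2\times4$ or $2\times2\times2\times2$, after fixing the states of any further variables. Enlarging the format does not change $\sigma$. In each of these three formats we give a pattern and a quintic over $\R(x)$ with three properties:
\begin{enumerate}
\item it has a root in $K(\mu)$, where $K=\C(x)$;
\item it is irreducible over $K$;
\item at some real $x$ it has five distinct roots, exactly three of them real.
\end{enumerate}
By specialization, its Galois group over $\R(x)$ contains a transposition. Being transitive of prime degree, this group is $\mathfrak S_5$. The group over $K$ therefore contains $\mathfrak A_5$, and $\sigma$ is not expressible by radicals.

In format $2\times2\times4$, take $S=\{000,101,012,113\}$. The mass is \eqref{eq:224} with $u=x$, and the quintic is $\Psi$. The minimizing $y$ is a ratio of coordinates of the balanced factorization, so it lies in $K(\mu)$ by Proposition \ref{prop:field}. Over $\C(y)$, the four linear forms in $u$ that appear in $\Psi$ are independent. In these coordinates $\Psi=U_1^2U_2-U_3U_4^2$, which is irreducible. The coefficient of $u_2u_4^2$ is one, so $\Psi$ is irreducible in $\C[y,u]$, and hence over $K$. At $u=(2,0,1,1)$ it equals $-2y(y+1)(y^3+y^2+y-1)$. The cubic has positive derivative and does not vanish at $0$ or $-1$, which gives property 3.

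In format $2\times3\times3$, take the pattern with mass \eqref{eq:233}. In format $2\times2\times2\times2$, take $S=\{1100,1010,0110,0001\}$. This pattern is square, with $s(i)=i_1+i_2+i_3+2i_4-2$ and $\ell=5$. Its extensions are
\[
(1,z/x_3)\otimes(1,z/x_2)\otimes(1,z/x_1)\otimes(x_1x_2x_3/z^2,\ x_4),
\]
and we again write $f(z)$ for their mass. In both cases the quintic is $z^3f'(z)$. The minimizing $z$ lies in $K(\mu)$ as before, and $\mu=f(z)$ has degree $5\iota\ge5$ over $K$ by Theorem \ref{thm:degree}. This gives properties 1 and 2. For property 3, consider
\[
f_*=z^{-2}(1+z)(1+2z)(1+3z)(1+z^2),\qquad z^3f_*'=18z^5+22z^4+12z^3-6z-2.
\]
This quintic has a positive root, and two distinct negative roots by Rolle's theorem. Its third derivative $1080z^2+528z+72$ has no real root, so the other two roots are not real. The binary pattern has $f=f_*/6$ at $x=(1,\frac12,\frac13,\frac16)$. The function \eqref{eq:233} at $x=(1,5\eta,6,\eta,5)$ tends to $f_*$ coefficientwise as $\eta\to0$, so a small $\eta>0$ works.
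\end{proof}

\begin{proposition}
For the pattern of Example \ref{ex:intro}, the positive completable region is not defined in $\R^5_{>0}$ by any finite conjunction of strict or weak polynomial inequalities.
\end{proposition}

\begin{proof}
We use the standard obstruction that the algebraic boundary passes through the interior. At $x=(0.01,2.02,1,1.01,2)$, the function \eqref{eq:233} is $f=z^{-2}(1+z)^4(1+z/100)$. It vanishes at $-100$ and $-1$, and $f(-50)>1000>f(1)\ge\mu(x)$. For all nearby $x$, the maximum $t(x)$ of $f$ on $[-100,-1]$ is therefore a critical value larger than $\mu(x)$. Put $F_1=F(x,1)$. By \eqref{eq:crit} and homogeneity, the points $x/t(x)$ lie on $\{F_1=0\}$ and in the open set $\{\mu<1\}$. The cone over them has nonempty interior, so they are Zariski dense in $\{F_1=0\}$.

Suppose the region is defined by inequalities $G_i\ge0$ or $G_i>0$. Write $G_i=F_1^{m_i}U_i$ with $F_1\nmid U_i$. Among the points above, choose one where $\nabla F_1\ne0$ and no $U_i$ vanishes. Since $F_1$ changes sign there and no $G_i$ does, all $m_i$ are even. The set $\{\mu=1\}$ is also Zariski dense in $\{F_1=0\}$, so it too contains a point where no $U_i$ vanishes. Near this point, each $G_i$ has constant sign off $\{F_1=0\}$. But every neighborhood of the point meets both open sets $\{\mu<1\}$ and $\{\mu>1\}$. This contradicts Theorem \ref{thm:main}.
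\end{proof}

\end{document}
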